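# Inductive Coordinated Attack Has No Fixed-Point Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imagine two scientists who cannot talk to each other. They must settle on the same verdict about a hypothesis, and must not end up endorsing it when it is false. What kind of common knowledge do they need? If endorsements are final, the answer is a familiar greatest fixed point. We prove that if endorsements can be retracted, no fixed-point definition in terms of worlds and evidence gives the answer on all frames. For every $k$ we construct two countable frames satisfying the same $k$-variable sentences of infinitary logic with counting. In the first, the scientists can succeed at any chosen world of the hypothesis with two changes of mind. In the second they can succeed nowhere, whatever ordinal bound is placed on their changes of mind. For two or more agents with fixed switching tolerances, we show that Lewis' witness-based notion of common inductive knowledge is fixed-point definable on all frames iff every tolerance is $0$, and on finite frames iff no tolerance is a finite number above $1$. For success at a given world, the impossibility persists when a finite automaton generates the data, and with unlimited tolerance that problem is $\Sigma^1_2$-complete.

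## 1 Introduction

Barwise 1988 distinguishes three ways of saying that a proposition $P$ is common knowledge:

1. *Iteration.* Everyone knows $P$, everyone knows that, and so on.
2. *Fixed point.* The weakest $X$ holds which entails that everyone knows both $P$ and $X$.
3. *Witness.* Some state of affairs holds which makes both $P$ and itself evident to everyone.

The third goes back to Lewis 1969. All three agree on partition models, while the first two can differ on topological ones (van Benthem & Sarenac 2004). Since Halpern & Moses 1990, the second has been the standard tool for explaining coordination. When the task changes, one adjusts the underlying operator and takes a new fixed point.

Namachivayam 2026, cited below as [N], considers agents who may retract their verdicts. In his *inductive coordinated attack* problem, each agent has a tolerance for switching verdicts. All must converge to the same verdict, and none may converge to a false endorsement. He defines a fixed-point operator $\mathbf C$ and a Lewisian operator $\mathbf L$, and shows that $\mathbf L(P)$ consists of the worlds where some protocol succeeds. He also shows that $\mathbf L(P)\subseteq\mathbf C(P)$, that the inclusion can be strict, and that equality holds on a finite frame once tolerances are high enough. He expects his results largely to extend to ordinal tolerances.

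However, $\mathbf L$ quantifies over all possible witnesses, which amounts to searching through all protocols. Is there a better fixed point which does away with this search? We show that there is not.

- **Main theorem.** On countable two-agent frames, no fixed-point condition is both necessary for coordination with two switches and sufficient for coordination with some ordinal tolerance (Theorem 6.0).
- **Finite frames.** For each fixed $n\ge2$, it is NP-hard to tell whether success at a given world takes at most $2$ switches or more than $n$ (Theorem 6.1).
- **The threshold.** We determine exactly which tolerances make $\mathbf L$ fixed-point definable, both on all frames and on finite frames (Theorem 6.2).
- **Finite automata.** For success at a given world, the gap in the main theorem already occurs for data streams generated by a finite automaton. With unlimited tolerance, that problem is $\Sigma^1_2$-complete (Theorems 7.0 and 7.1).

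"Fixed-point" is meant generously. The impossibility results cover every definition which quantifies over worlds and pieces of evidence using finitely many variables, even with counting and infinite conjunctions. They need no complexity-theoretic assumption.

Several earlier results are close to ours. Goubault et al. 2019 show by bisimulation that a basic epistemic language cannot explain the unsolvability of equality negation. They contrast that task with consensus, where common knowledge does supply the explanation. Berwanger & van den Bogaard 2015 study a single irrevocable agreement on finite-state data. Their problem is undecidable but still governed by common knowledge, and we borrow their device of running a computation along a chain of indistinguishable plays. For agreement in the limit, Cignarale et al. 2024 give a sufficient epistemic condition and ask for necessary ones. Schmid et al. 2024 characterize solvability through the existence of suitable decision sets.

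Our source of indistinguishability is the undefinability of 3-colorability (Dawar 1998, building on Cai, Fürer & Immerman 1992). Logical gap theorems of this general kind were developed by Atserias & Dawar 2019, and combinatorial gap reductions for promise problems by Barto & Kozik 2022. The new ingredient is the construction of section 5, which turns one unavoidable coloring error into infinitely many forced retractions.

## 2 Pre-Theory

Why do witnesses ordinarily reduce to fixed points? If everyone can verify each of several propositions, everyone can verify their disjunction. So there is a weakest witness, and the agents never have to choose between witnesses. A bound on retractions destroys this property, since a disjunction may require more retractions than either disjunct. The agents must then adopt one of many possible conventions, and whether any of them works can be a global matter.

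We make the convention a coloring of a graph. Alice is handed a question about colors. Bob watches a sequence of such questions. The last one he sees is Alice's, but he is never told that it is the last. To agree in the limit they need a common answer book, and Bob must retract whenever the book answers consecutive questions differently.

If the graph is 3-colorable, they can answer truthfully about colorings fixed in advance. We arrange that truthful answers change at most twice along any sequence Bob may see.

If the graph is not 3-colorable, every nontrivial book contains a local inconsistency. An inductive demon, in the style of Kelly 1996, uses it to extract a retraction. The demon then makes all further questions conditional on a case which the book treats as decisive, and starts again on a fresh copy of the graph. This can go on forever.

Finally, the evidence never compares vertices from different copies. So two graphs which a logic cannot tell apart give two frames which it cannot tell apart. The next three sections make these ideas precise.

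## 3 Topology & Learning

A *frame* is a tuple $\mathcal F=(\Omega,(\mathcal E_i)_{i\in N})$ with $N$ finite. Each $\mathcal E_i$ is a family of non-empty sets, called *pieces of evidence*, forming a basis for a topology on $\Omega$. Unlike [N], we list tolerances separately from the frame. We write $1$ for endorsement and $0$ for its absence. Say that:

- A *method* for $i$ is a map $m:\mathcal E_i\to\{0,1\}$.
- A *switching sequence* for $m$ is a non-empty sequence $E_0\supseteq E_1\supseteq\cdots$ of pieces of evidence on which $m$ takes the values $1,0,1,0,\dots$
- $m$ has *tolerance* $\xi$, an ordinal, if its finite switching sequences can be assigned ordinals $\le\xi$ so that proper extensions get smaller ordinals.
- $m$ has *tolerance* $\infty$ if it has no infinite switching sequence. Equivalently, it has some ordinal tolerance.
- $m$ *converges to $y$ at $w$* if there is evidence $E\ni w$ with $m(E')=y$ for all evidence $E'$ such that $w\in E'\subseteq E$.

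For finite $n$, tolerance $n$ means at most $n$ switches after the first endorsement, as in [N]. A method of tolerance $\infty$ converges at every world, since failure to converge yields an infinite switching sequence. It *decides* the set of worlds where it converges to $1$.

By [N, Theorem 3.0], $i$ can decide $W$ with finite tolerance $n$ iff $W$ is a nested difference $O_0\setminus(O_1\setminus(\cdots O_n))$ of descending $i$-open sets. Tolerance $0$ thus gives the open sets, and tolerance $1$ the differences of two open sets.

Fix a profile $\mathbf n=(n_i)_{i\in N}$ of tolerances. Call $W$ *$\mathbf n$-attainable* if each $i$ can decide $W$ with tolerance $n_i$. The success sets of protocols solving inductive coordinated attack for $P$ are the non-empty attainable subsets of $P$. Put
$$\mathbf L_{\mathbf n}(P)=\bigcup\{W\subseteq P: W\text{ is }\mathbf n\text{-attainable}\}.$$
For finite tolerances this is Lewisian common inductive knowledge, by [N, Theorems 7.0 and 7.1]. With two agents we list Alice's tolerance first and Bob's second.

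**Lemma 3.0:**
(a) If every $n_i=0$, then $\mathbf L_{\mathbf n}(P)$ is the greatest fixed point of $X\mapsto P\cap\bigcap_i\mathrm{int}_i(X)$.
(b) If every $n_i$ is $0$, $1$ or infinite, then on finite frames $\mathbf L_{\mathbf n}$ is definable in least fixed-point logic and computable in polynomial time.

<u>Proof</u>

Part (a) holds because the attainable sets are those open for every agent.

For (b), write $x\le_i y$ if every piece of $i$'s evidence containing $x$ contains $y$. On a finite frame, the $i$-open sets are the $\le_i$-upward closed sets. Also, $\{y:x\le_i y\}$ is the least piece of evidence containing $x$, and a method converges at $x$ to its value there. Hence $i$ can decide $W$ iff $W$ is closed under the appropriate rule:

- $n_i=0$: if $x\in W$ and $x\le_i y$, then $y\in W$.
- $n_i=1$: if $x,z\in W$ and $x\le_i y\le_i z$, then $y\in W$.
- $n_i$ infinite: if $x\in W$ and $x\le_i y\le_i x$, then $y\in W$.

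The second case uses that the differences of upward closed sets are exactly the convex sets. The third uses that every method on a finite frame has finite tolerance. So $w\in\mathbf L_{\mathbf n}(P)$ iff the closure of $\{w\}$ under these rules is contained in $P$. $\square$

We will see that these are the only positive cases. First we must say what counts as a definition.

## 4 Definability & Games

View $(\mathcal F,P)$ as a relational structure. Its universe is the disjoint union of $\Omega$ and the $\mathcal E_i$. It has a predicate for each of these sorts, a predicate for $P$, and the membership relation between worlds and evidence.

The *bijective $k$-pebble game* is played on two structures with $k$ pairs of pebbles. In each round Spoiler lifts a pair, Duplicator offers a bijection between the universes, and Spoiler places the pair on an element and its image. Duplicator wins if she can play forever so that the pebbles always mark a partial isomorphism. We then write $M\equiv_k M'$. We write $(M,w)\equiv_k(M',w')$ if she wins with one pair starting on $w,w'$.

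We use three known facts.

1. If Duplicator wins from a position, its two sides satisfy the same $k$-variable formulas of infinitary logic with counting (Hella 1996). This direction is an induction on formulas and does not require finite structures.
2. Each formula of least or inflationary fixed-point logic is equivalent, on structures of bounded cardinality, to an infinitary formula whose number of variables depends only on the original formula (Barwise 1977; Kolaitis & Vardi 1992).
3. For every $k$ there are finite graphs $G\equiv_k H$ such that $G$ is 3-colorable and $H$ is not (Dawar 1998; see also Atserias, Bulatov & Dawar 2009).

An *operator* $\mathbf K$ assigns a set of worlds to each frame and proposition. Call it *finite-variable* on a class of frames if there is a $k$ such that, within that class,
$$(\mathcal F,P,w)\equiv_k(\mathcal F',P',w')\quad\text{implies}\quad\big(w\in\mathbf K(P)\iff w'\in\mathbf K(P')\big).$$
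By facts 1 and 2, every fixed-point definable operator is finite-variable. Its definition may depend on the tolerances in any way.

In particular, for fixed finite tolerances, every operator in one proposition built from the modalities of [N] is finite-variable. Indeed, being a nested difference of $n+1$ open sets is a first-order condition. Put $O_{n+1}=\varnothing$ and $O_j=\mathrm{int}(O_{j+1}\cup X_j)$, where $X_j$ is $X$ for even $j$ and its complement for odd $j$. These are the largest possible choices, so the condition is $X\subseteq O_0$. This handles $\mathbf R,\mathbf I,\mathbf B$. The operator $\mathbf S_i$ is the interior if $n_i=0$. Otherwise it says that $E\cap\mathrm{cl}_i\{w\}\subseteq P$ for some $E\ni w$. Finally, $\mathbf G$ and $\mathbf C$ are greatest fixed points.

Say a construction $G\mapsto M(G)$ of structures from graphs is *layered of width $d$* if:

- Each element has a unique *name*. A name consists of a *shape*, drawn from a set independent of $G$, and a tuple of at most $d$ vertices for each *level* $j\ge1$. The shape fixes the lengths of the tuples.
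- Whether such data form a name, and whether an atomic formula holds of named elements, depend only on the shapes and on equalities and adjacencies between vertices *of the same level*. The dependence is the same for every $G$.

**Lemma 4.0:** Suppose $M$ is layered of width $d$ and $G\equiv_{dk}H$. Then $M(G)\equiv_k M(H)$. Moreover, each $w\in M(G)$ has a counterpart $w'$ of the same shape with $(M(G),w)\equiv_k(M(H),w')$.

<u>Proof</u>

For each level $j$, Duplicator maintains a separate winning play of the $dk$-pebble game on $G,H$. In each play she reserves $d$ pairs for each pair of the main game. She keeps the following invariant: corresponding pebbled elements have the same shape, and their level-$j$ tuples lie under the corresponding reserved pebbles in play $j$. By the definition of a layered construction, this makes the main position a partial isomorphism.

Suppose Spoiler lifts a pair. Fix $j$ and $\ell\le d$. Moving the first $\ell$ reserved pairs one after another in play $j$, according to her strategy, defines a map $V(G)^\ell\to V(H)^\ell$. It is a bijection, since each coordinate is mapped bijectively once the earlier ones are fixed. It preserves equalities and adjacencies within a tuple.

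Duplicator keeps shapes fixed and applies these maps level by level. This sends the names for $G$ bijectively onto the names for $H$, and she offers that bijection. When Spoiler picks an element, she advances each play accordingly, restoring the invariant. For the last claim, let Spoiler pick $w$ in the first round. $\square$

The number of levels does not affect the number of pebbles. We will therefore be free to use infinitely many.

## 5 Colorings & Switches

Fix a non-empty finite simple graph $G$ with vertex set $V$, and let $K=\{1,2,3\}$. Write $\varepsilon$ for the empty sequence. Say that:

- A *test* is an expression $[v\in S]$ with $v\in V$ and $S\subseteq K$, read as "the color of $v$ is in $S$." We identify every $[v\in\varnothing]$ with the constant $0$ and every $[v\in K]$ with the constant $1$.
- A *gate* is a triple $(v,c,S)$ with $v\in V$, $c\in K$ and $S\subseteq K\setminus\{c\}$. It is read as "if $v$ has color $c$, go on; otherwise answer $[v\in S]$."
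- A *stem* is a finite sequence of gates.

Each stem $\sigma$ and test $e$ determine a *query* $\langle\sigma,e\rangle$. If $e$ is not constant, this is just the pair $(\sigma,e)$. For constant tests we set $\langle\varepsilon,0\rangle=0$, $\langle\varepsilon,1\rangle=1$, and recursively
$$\langle\sigma(v,c,S),0\rangle=\langle\sigma,[v\in S]\rangle,\qquad \langle\sigma(v,c,S),1\rangle=\langle\sigma,[v\in S\cup\{c\}]\rangle.\tag{1}$$
Let $Q$ be the set of queries. An answer book is a map $g:Q\to\{0,1\}$.

Next we describe what Bob sees.

- A *letter* is a gate $(v,c,S)$ together with a *check* $p$. The check is a constant $0$ or $1$, the vertex $v$, or a neighbor of $v$.
- The letter's *test* is $p$ if $p$ is a constant, and $[p\in\{c\}]$ if $p$ is a vertex.
- Its *sign* is $1$ if $p$ is the constant $1$ or the vertex $v$, and $0$ otherwise.

These definitions ensure:

$(\ast)$ Under a proper coloring which gives $v$ the color $c$, the truth value of the letter's test is its sign.

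Let $A$ be the finite set of letters. Define a labeling $\lambda:A^*\to Q$ by $\lambda(\varepsilon)=0$ and
$$\lambda(a_1\dots a_m)=\langle\gamma_1\dots\gamma_{m-1},e\rangle,$$
where $\gamma_j$ is the gate of $a_j$. Here $e$ is the test of $a_m$ if $a_m$ and $a_1$ have the same sign. Otherwise $e$ is the sign of $a_1$.

We treat $g\circ\lambda$ as a method for an agent who sees longer and longer words, so its switching sequences are chains in the prefix order. It has tolerance $\infty$ iff it is eventually constant along every $x\in A^\omega$. We write $x|m$ for the prefix of $x$ of length $m$.

**Lemma 5.0:** If $G$ is 3-colorable, then for each query $q\ne0$ there is a $g$ such that $g(0)=0$, $g(1)=g(q)=1$, and $g\circ\lambda$ has tolerance $2$.

<u>Proof</u>

Take proper colorings $\chi_1,\chi_2,\dots$ Evaluate a stem $(v_1,c_1,S_1)\dots(v_m,c_m,S_m)$ followed by a test $e$ as follows. At the first $j$ with $\chi_j(v_j)\ne c_j$, return the truth value of $\chi_j(v_j)\in S_j$. If there is no such $j$, return the truth value of $e$ under $\chi_{m+1}$.

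The two sides of each equation in (1) receive the same value. So this defines $g:Q\to\{0,1\}$, with $g(0)=0$ and $g(1)=1$. If $q\ne1$, then $q$ is a stem followed by a non-constant test. Permuting the colors of each $\chi_j$ separately, we can pass all its gates and make its test true. Thus we can arrange $g(q)=1$.

Now let $x\in A^\omega$ have gates $(v_j,c_j,S_j)$, and let $b$ be the sign of its first letter. Let $j$ be least with $\chi_j(v_j)\ne c_j$, or $j=\infty$ if there is none. For $1\le m<j$, $(\ast)$ gives $g(\lambda(x|m))=b$. For $m>j$, evaluation stops at gate $j$, so the value does not depend on $m$. The values along $x$ are therefore $0,b,b,\dots$ or
$$0,\ b,\dots,b,\ y,\ z,z,\dots$$
for some $y,z$. Neither pattern has $1,0,1,0$ as a subsequence. $\square$

For the converse, call a stem $\sigma$ *good for $g$* if $g\langle\sigma,0\rangle=0$ and $g\langle\sigma,1\rangle=1$.

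**Lemma 5.1:** If $g$ is not constant, then some stem is good for $g$ or for $1-g$.

<u>Proof</u>

Otherwise $g\langle\sigma,0\rangle=g\langle\sigma,1\rangle$ for every $\sigma$. By (1), adding one color to $S$ then never changes $g\langle\sigma,[v\in S]\rangle$. So $g\langle\sigma,e\rangle=g\langle\sigma,0\rangle$ for all $e$. Using (1) again, $g\langle\sigma(v,c,S),0\rangle=g\langle\sigma,0\rangle$. By induction on stems, $g$ is constant. $\square$

**Lemma 5.2:** Suppose $G$ is not 3-colorable and $\sigma$ is good for $g$. Then there is a letter with gate $\gamma$, test $e$ and sign $b$ such that $\sigma\gamma$ is good for $g$ and $g\langle\sigma,e\rangle=1-b$.

<u>Proof</u>

For each vertex $v$, the map $S\mapsto g\langle\sigma,[v\in S]\rangle$ is $0$ at $\varnothing$ and $1$ at $K$. So there are $S_v$ and $c_v\notin S_v$ such that it is $0$ at $S_v$ and $1$ at $S_v\cup\{c_v\}$. By (1), the stem $\sigma(v,c_v,S_v)$ is good.

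The coloring $v\mapsto c_v$ is not proper, so there are neighbors $u,v$ with $c_u=c_v=c$. Let $e=[u\in\{c\}]$.

If $g\langle\sigma,e\rangle=1$, take the gate $(v,c,S_v)$ with check $u$. This letter has test $e$ and sign $0$. If $g\langle\sigma,e\rangle=0$, take the gate $(u,c,S_u)$ with check $u$. This letter has test $e$ and sign $1$. $\square$

**Theorem 5.0:** Suppose $G$ is not 3-colorable.
(a) If $g$ is not constant, then $g\circ\lambda$ has an infinite switching sequence.
(b) If $g(0)=0$ and $g(1)=1$, then for each finite $n$, the restriction of $g\circ\lambda$ to words of length at most $2n+5$ does not have tolerance $n$.

<u>Proof</u>

In (a) we may replace $g$ by $1-g$, so Lemma 5.1 provides a good stem $\sigma_0$. In (b), take $\sigma_0=\varepsilon$. Apply Lemma 5.2 repeatedly. This gives letters $a_j$ with gates $\gamma_j$, tests $e_j$ and signs $b_j$ such that each $\sigma_j=\sigma_{j-1}\gamma_j$ is good and
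$$g\langle\sigma_{j-1},e_j\rangle=1-b_j.$$

Choose a sign $b$, and let $j_1<j_2<\cdots$ be the indices with $b_j=b$. Form the word whose gates are $\sigma_0\gamma_1\gamma_2\dots$, as follows. At $\gamma_{j_2},\gamma_{j_4},\dots$ keep the original check. Everywhere else use the constant check $b$. Every letter of this word has sign $b$.

For odd $\ell$, the prefix ending at $\gamma_{j_\ell}$ has label $\langle\sigma_{j_\ell-1},b\rangle$. Its value is $b$, because the stem is good. For even $\ell$, that prefix has label $\langle\sigma_{j_\ell-1},e_{j_\ell}\rangle$, with value $1-b$. So the values at these prefixes alternate.

For (a), choose a sign which occurs infinitely often. For (b), choose one which occurs at least $n+3$ times among $b_1,\dots,b_{2n+5}$. Any $n+3$ alternating values include $n+2$ which start with $1$, giving $n+1$ switches. $\square$

It remains to turn answer books into protocols.

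## 6 Inductive Coordinated Attack

For $1\le t\le\omega$, define a frame $\mathcal F_t(G)$ and a hypothesis $P$:

- The worlds are the finite words over $A$ of length at most $t$.
- Alice's pieces of evidence are the non-empty sets $\{r:\lambda(r)=q\}$.
- Bob's pieces of evidence are the sets ${\uparrow}r$ of worlds extending a world $r$.
- $P=\{r:\lambda(r)\ne0\}$.

**Lemma 6.0:** In $\mathcal F_t(G)$, a set is $(n_a,n_b)$-attainable iff it equals $\{r:g(\lambda(r))=1\}$ for some $g$ such that $g\circ\lambda$, restricted to the worlds, has tolerance $n_b$. Moreover, $G\mapsto(\mathcal F_t(G),P)$ is layered of width $2$.

<u>Proof</u>

Alice's evidence is a partition. So at every tolerance she can decide exactly the unions of its cells. Bob's least evidence at $r$ is ${\uparrow}r$. So the only method by which he can decide $W$ is the one with $m({\uparrow}r)=1$ iff $r\in W$. This proves the first claim.

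The shape of a letter records $c$, $S$ and which of the four kinds of check it has. Its tuple lists the vertex of its gate, followed by its check if that is a vertex. Name a word by placing its $j$th letter at level $j$. Name a query likewise, with its $j$th gate at level $j$ and its test at the next level. Name evidence by its owner and the corresponding query or word.

The recursion (1) consults only shapes and never moves a vertex to another level. So the shape of $r$ determines the shape of $\lambda(r)$, and also which level-$j$ vertex of $r$ appears at level $j$ of $\lambda(r)$. Hence the conditions "$\lambda(r)=q$" and "$r$ extends $r'$" depend only on shapes and equalities within levels. Being a word depends only on equalities and adjacencies within levels. Finally, whether a query labels a world depends only on its shape. Indeed, any neighbor check that contributes to a label can be reproduced by making the queried vertex the gate vertex, checking that vertex, and giving all earlier letters the check $1$. Words without neighbor checks can be formed with arbitrary gate vertices. $\square$

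**Theorem 6.0:** For every $k$ there are countable two-agent frames $\mathcal F,\mathcal F'$ with non-empty hypotheses $P,P'$ such that:

1. $(\mathcal F,P,w)\equiv_k(\mathcal F',P',w')$ for some $w\in P$ and $w'\in P'$.
2. In $\mathcal F$, $\mathbf L_{(0,2)}(P)=P$.
3. In $\mathcal F'$, $\mathbf L_{(\infty,\infty)}(P')=\varnothing$. Indeed, the only attainable sets are $\varnothing$ and the set of all worlds.

<u>Proof</u>

Take $G\equiv_{2k}H$ with $G$ 3-colorable and $H$ not. Let $\mathcal F=\mathcal F_\omega(G)$ and $\mathcal F'=\mathcal F_\omega(H)$. A one-letter word with check $1$ has label $1$, so the hypotheses are non-empty. Both omit $\varepsilon$. Given Lemma 6.0, the three claims follow from Lemma 4.0, Lemma 5.0 and Theorem 5.0(a) respectively. $\square$

**Corollary 6.0:** No operator $\mathbf K$ which is finite-variable on countable two-agent frames satisfies
$$\mathbf L_{(0,2)}(P)\subseteq\mathbf K(P)\subseteq\mathbf L_{(\infty,\infty)}(P)$$
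on all of them. In particular, no fixed-point definable operator does.

<u>Proof</u>

For every $k$, Theorem 6.0 would give equivalent worlds $w\in\mathbf K(P)$ and $w'\notin\mathbf K(P')$. $\square$

In $\mathcal F'$, the set $P'$ is open for Alice, and each singleton is a difference of two open sets for Bob. Hence $\mathbf C(P')=P'$ whenever Bob's tolerance is positive. So the agreement of $\mathbf C$ and $\mathbf L$ at high tolerances [N, Theorem 7.2] fails on countable frames, even with ordinals. Corollary 6.0 says that no other fixed point restores it.

**Theorem 6.1:** Fix a finite $n\ge2$. On finite two-agent frames, it is NP-hard to distinguish the case $w\in\mathbf L_{(0,2)}(P)$ from the case $w\notin\mathbf L_{(\infty,n)}(P)$. Further, for every $k$, some instance of the first case is $\equiv_k$ to some instance of the second.

<u>Proof</u>

Use $\mathcal F_{2n+5}(G)$, with $w$ a one-letter word with check $1$. Since $|A|=O(|V|^2)$ and $n$ is fixed, this frame can be built in polynomial time.

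If $G$ is 3-colorable, Lemma 5.0 puts us in the first case. If it is not, Theorem 5.0(b) puts us in the second, because an attainable $W$ with $w\in W\subseteq P$ has $g(1)=1$ and $g(0)=0$. The first claim follows from the NP-hardness of 3-colorability, and the second from Lemma 4.0. $\square$

Thus, unless $\mathrm P=\mathrm{NP}$, the least common tolerance needed to succeed at a given world cannot be approximated within any constant factor in polynomial time.

Only tolerance $1$ on infinite frames is left. Here we enforce convergence through limit worlds.

**Lemma 6.1:** For every $k$ there are two-agent instances $(\mathcal F,P,w)\equiv_k(\mathcal F',P',w')$ with $w\in\mathbf L_{(0,1)}(P)$ and $w'\notin\mathbf L_{(1,1)}(P')$.

<u>Proof</u>

Given $G$, let $\Omega$ be the disjoint union of $Q$, $A^\omega$ and one further world $w$. Let $P=\Omega\setminus\{0\}$. Let $\mathcal U$ consist of the singletons $\{q\}$ for $q\in Q$ and the sets
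$$U(x,m)=\{x\}\cup\{\lambda(x|j):j\ge m\}\qquad(x\in A^\omega,\ m\in\mathbb N).$$
Alice's evidence is $\{U\cup\{w,1\}:U\in\mathcal U\}$ and Bob's is $\mathcal U\cup\{\Omega\}$. These are bases: the evidence containing any $x\in A^\omega$ is nested, and every other world has a least piece of evidence.

Suppose $G$ is 3-colorable, and take $g$ from Lemma 5.0. Let $W$ consist of $w$, the queries with value $1$, and those $x$ along which $g\circ\lambda$ is eventually $1$. Then $W\subseteq P$ is open for Alice and closed for Bob. So $w\in\mathbf L_{(0,1)}(P)$.

Conversely, suppose $w\in W\subseteq P$ and $W$ is a difference of two open sets for each agent. Every non-empty open set of Alice contains $w$ and $1$. So $W$ is open for Alice and contains $1$. Bob's only open set containing $w$ is $\Omega$. So $W$ is closed for Bob.

Therefore whichever of $W$ and $\Omega\setminus W$ contains $x$ also contains some $U(x,m)$. Let $g$ be the indicator of $W$ on $Q$. It is not constant, and $g\circ\lambda$ is eventually constant along every $x$. By Theorem 5.0(a), $G$ is 3-colorable.

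Name elements as in Lemma 6.0. If several values of $m$ give an agent the same piece of evidence, use the least. Equalities between labels are determined within levels, so this construction is layered of width $2$. The world $w$ is the only element of its shape. Now apply Lemma 4.0. $\square$

**Theorem 6.2:** Let $|N|\ge2$, and fix a profile $\mathbf n$ whose entries are ordinals or $\infty$.

(a) $\mathbf L_{\mathbf n}$ is fixed-point definable on all frames iff every $n_i=0$.

(b) $\mathbf L_{\mathbf n}$ is fixed-point definable on finite frames iff no $n_i$ is a finite number above $1$. In that case "$w\in\mathbf L_{\mathbf n}(P)$" is decidable in polynomial time. Otherwise it is NP-complete.

Whenever definability fails, $\mathbf L_{\mathbf n}$ is not even finite-variable on the class in question.

<u>Proof</u>

The positive claims are Lemma 3.0. For the negative claims, let one agent play Bob and give all the others Alice's evidence.

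For (a), use Theorem 6.0 if some tolerance is at least $2$, and Lemma 6.1 if the largest tolerance is $1$. For (b), apply Theorem 6.1 with Bob an agent of finite tolerance $n\ge2$.

For membership in NP, guess $W$. Check finite tolerances by the interior computation of section 4, and infinite ones by the third rule in Lemma 3.0. $\square$

One might suspect that these results depend on an unusual choice of evidence. We next reproduce the gap for agents who simply read data streams.

## 7 Finite-State Frames

Take a finite directed graph with an initial state and with edges labeled by pairs of symbols from a finite alphabet $\Sigma$. Each infinite path from the initial state spells a pair of streams $(x,y)$. These pairs are the worlds of a *finite-state frame*. Alice's evidence is given by the finite prefixes of $x$, and Bob's by those of $y$.

In this section, $\lambda:A^*\to Q$ may be any labeling over a finite alphabet which takes two distinguished values $0\ne1$, with $\lambda(\varepsilon)=0$. Add a pause symbol $\diamond$ and put $D=A\cup\{\diamond\}$. For $s\in D^*$, let $s^\circ$ be $s$ with its pauses deleted.

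A *presentation* of $\lambda$ is a finite alphabet $\Gamma\supseteq D$ and a relation $\to$ on $\Gamma^*$ such that:

- $\to$ changes length by at most one, and is recognized by a finite automaton reading both words in parallel.
- Words $s,s'\in D^*$ are joined by an undirected $\to$-path iff $\lambda(s^\circ)=\lambda(s'^\circ)$.

Given a presentation, add two new symbols to form $\Sigma=\Gamma\cup\{\triangleright,\#\}$. Let $\Omega$ consist of the following pairs, where $s$ ranges over $D^*$:

1. $(x,x)$ for $x\in\Sigma^\omega$, and $(x,y)$ for $x,y\in\Gamma^\omega$.
2. $({\triangleright}s{\diamond}^\omega,\ {\triangleright}s\#^\omega)$.
3. $(s{\triangleright}az,\ sa{\triangleright}z)$ for $a\in D$ and $z\in\Sigma^\omega$.
4. $(s{\triangleright}\#^\omega,\ s\#^\omega)$.
5. $(u\#^\omega,\ u'\#^\omega)$ whenever $u\to u'$.

Each family is $\omega$-regular. Their union is closed, since any limit of pairs from families 2–5 with $|s|$ or $|u|$ tending to infinity lies in family 1. A closed $\omega$-regular set is the set of labels of infinite paths in a trimmed Büchi automaton. So $\Omega$ gives a finite-state frame, computable from the presentation.

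Let $P$ say that Alice's stream does not begin with $\#$. Call a world *marked* if her stream is $r\#^\omega$ with $r\in A^*$ and $\lambda(r)=1$.

Every stream occurs for each agent, so we may identify evidence with strings over $\Sigma$. In particular, a method on this frame has tolerance $\infty$ iff it converges at every world.

**Lemma 7.0:** Let $w$ be marked, and let $\xi$ be an ordinal or $\infty$. Then $w\in\mathbf L_{(\xi,\xi)}(P)$ iff there is a $g:Q\to\{0,1\}$ such that $g(0)=0$, $g(1)=1$, and $g\circ\lambda$ has tolerance $\xi$.

<u>Proof</u>

First we prove the 'if' direction. Define $\hat g$ on $\Gamma^*$ to be $g(\lambda(s^\circ))$ on the $\to$-component of each $s\in D^*$, and $0$ on all other components. Both agents use the following method $m$ on a string $h$:

- If $h$ has a prefix $s{\triangleright}s'$ with $s,s'\in D^*$, take the longest such prefix and output $g(\lambda((ss')^\circ))$.
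- If $h$ has a prefix $u\#$ with $u\in\Gamma^*$, output $\hat g(u)$.
- Otherwise output $0$.

The first two cases exclude each other and persist under extension. In the second, the output never changes again. In the first, the words $(ss')^\circ$ grow in the prefix order, so switching sequences for $m$ map to switching sequences for $g\circ\lambda$. Hence $m$ has tolerance $\xi$.

The two agents have the same limit in every family. In family 1, they either see the same stream or both always output $0$. In families 2 and 4, both limits are $g(\lambda(s^\circ))$. In family 3, their outputs coincide from length $|s|+2$ on. In family 5, $\hat g(u)=\hat g(u')$. The set they decide contains $w$ since $g(1)=1$, and lies in $P$ since $\hat g(\varepsilon)=0$.

Now we prove the 'only if' direction. Suppose both agents decide $W$ with tolerance $\xi$, where $w\in W\subseteq P$. By the pairs $(x,x)$, their limits are given by the same function $f:\Sigma^\omega\to\{0,1\}$. Thus $f(x)=f(y)$ for all $(x,y)\in\Omega$.

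By family 5, there is a $g$ with $f(s\#^\omega)=g(\lambda(s^\circ))$ for all $s\in D^*$. It satisfies $g(0)=0$ and $g(1)=1$. Families 2, 3 and 4 then give
$$f({\triangleright}s{\diamond}^\omega)=f({\triangleright}s\#^\omega)=f(s{\triangleright}\#^\omega)=f(s\#^\omega)=g(\lambda(s^\circ)).$$

So we can define padded words $\tilde r\in D^*$ recursively by $\tilde\varepsilon={\diamond}^\ell$ and $\widetilde{ra}=\tilde r a{\diamond}^\ell$. At each step we choose $\ell$ large enough that Alice's output on ${\triangleright}\tilde r$ is $g(\lambda(r))$ for the word $r$ being padded. The map $r\mapsto{\triangleright}\tilde r$ carries switching sequences for $g\circ\lambda$ to switching sequences for Alice. Hence $g\circ\lambda$ has tolerance $\xi$. $\square$

**Theorem 7.0:** For every $k$ there are finite-state instances $(\mathcal F,P,w)\equiv_k(\mathcal F',P',w')$ with $w\in\mathbf L_{(2,2)}(P)$ and $w'\notin\mathbf L_{(\infty,\infty)}(P')$. Success at $w'$ is impossible even if the methods are only required to converge at every world.

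<u>Proof</u>

The labeling of section 5 has a presentation with $\Gamma=D$. Use the moves $s\to s{\diamond}$ and $s{\diamond}as'\to sa{\diamond}s'$ for $s,s'\in D^*$ and $a\in A$, together with
$$r{\diamond}^i\to r'{\diamond}^j\quad\text{whenever }r,r'\in A^*,\ \ |r|+i=|r'|+j,\ \ \lambda(r)=\lambda(r').$$
These moves preserve labels and connect any two words with the same label.

To recognize the last relation, an automaton guesses the signs of the first letters and reads both words from right to left. On each word it runs (1), carrying one bit until the recursion stops, and it compares the resulting queries position by position. This suffices because regular languages are closed under reversal.

Place the $j$th letter from $A$ in any string or stream at level $j$, and record all other symbols in the shape. Families 1–5 and the prefix relation compare only vertices of the same level. A world has two streams, so the construction is layered of width $4$. Being marked depends only on shape.

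Take $G\equiv_{4k}H$ with $G$ 3-colorable and $H$ not. Lemma 4.0 gives equivalent marked worlds. Now combine Lemma 7.0 with Lemma 5.0 for $G$, and with Theorem 5.0(a) for $H$. $\square$

Like the operators of [N], our operators see only worlds, evidence and the hypothesis. The last theorem limits criteria which may also inspect the automaton. It uses the standard normal form and closure properties of the lightface pointclasses (Moschovakis 2009). Ruling out characterizations by $\Sigma^1_2$-completeness follows Todorčević & Vidnyánszky 2021, and our use of cuts is related to the work of Debs & Saint Raymond 2020 on connectedness.

**Theorem 7.1:** Given a finite-state frame, a condition $P$ on Alice's first observation and an eventually constant world $w$, it is $\Sigma^1_2$-complete to decide whether $w\in\mathbf L_{(\infty,\infty)}(P)$. Further, for each ordinal $\xi$ with a $\Delta^1_2$ code, some such instance has $w\in\mathbf L_{(\infty,\infty)}(P)\setminus\mathbf L_{(\xi,\xi)}(P)$.

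<u>Proof</u>

A pair of methods is coded by a real, and inclusion between pieces of evidence is decidable. Having no infinite switching sequence, agreeing everywhere, and deciding a subset of $P$ containing $w$ are $\Pi^1_1$ conditions on that real. This gives the upper bound.

Any $\Sigma^1_2$ sentence can effectively be put in the following form, with $T$ a computable tree on $2\times\mathbb N$:

> There is an $\alpha\in2^\omega$ such that no $(\alpha,\beta)$ is an infinite branch of $T$.

Coding witnesses as $\alpha_1 01\alpha_2 01\dots$, we may assume that no witness is eventually constant.

Let $Q$ be the dyadic rationals in $[0,1]$, and let $A=\{0,1,\star\}$. Words containing $\star$ get label $1$. Write any other word as $0^{k_1}1\dots0^{k_n}10^\ell$, where $k_j=4\beta_j+2e_j+\alpha_j$ and $e_j,\alpha_j\in\{0,1\}$. If $n\ge1$ and $(\alpha_1\dots\alpha_n,\beta_1\dots\beta_n)\in T$, its label is
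$$0.\alpha_1\dots\alpha_n+e_n2^{-n},$$
read in binary. Otherwise its label is $0$.

Suppose $\alpha$ is a witness, and let $g(q)=1$ iff $q>0.\alpha$. Along an infinite word, the labels are eventually constant unless the word codes a branch $(\alpha',\beta)$ of $T$. In that case they converge to $0.\alpha'\ne0.\alpha$. Either way, $g\circ\lambda$ is eventually constant.

Conversely, suppose $g(0)=0$, $g(1)=1$ and $g\circ\lambda$ has tolerance $\infty$. Repeated bisection gives an $\alpha$ such that for all $n$,
$$g(0.\alpha_1\dots\alpha_n)=0\quad\text{and}\quad g(0.\alpha_1\dots\alpha_n+2^{-n})=1.$$
A branch $(\alpha,\beta)$, coded with alternating $e_j$, would give an infinite switching sequence. So $\alpha$ is a witness.

To present $\lambda$, take a deterministic Turing machine with a one-way infinite tape and a blank symbol outside $D$. On input $s\in D^*$, let it halt in a canonical configuration coding $\lambda(s^\circ)$. Write configurations as words containing a state symbol. Let $\to$ send $s$ to its initial configuration, append a blank to a configuration, or perform one machine step within a configuration. Every move preserves the halting configuration eventually reached, if any, up to trailing blanks. So inputs are connected iff their labels agree. Lemma 7.0 now gives hardness.

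Finally, suppose tolerance $\xi$ sufficed for every solvable instance. By Lemma 7.0, a $\Sigma^1_2$ sentence would be true iff there were a suitable $g$ together with a ranking of its switching sequences by ordinals $\le\xi$. This condition is $\Sigma^1_1$ in a code for $\xi$, and hence $\Delta^1_2$. But no $\Sigma^1_2$-complete set is $\Delta^1_2$. $\square$

## 8 Future Directions & Conclusion

For agents who never retract, Lewis' witness can be traded for a greatest fixed point. We have shown that, over all frames, this trade is unavailable as soon as one of two agents may retract once. With two switches it fails even approximately: frames which a given fixed-point definition cannot distinguish may differ as much as two retractions differ from no protocol at all. The quantifier over witnesses in Lewis' account therefore cannot be eliminated in favor of fixed points.

Several questions remain. Our example for tolerance $1$ is uncountable, and we do not know whether a countable one exists. Theorem 6.1 rules out constant approximation factors unless $\mathrm P=\mathrm{NP}$, but does not identify the best achievable factor. Lastly, our frames are not tied to any particular model of communication. It would be valuable to know which assumptions about message passing restore a fixed-point characterization of agreement in the limit.
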